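\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Honest Confidence Intervals for the Conditional Tail Expectation in the case of sign-regular heavy tails of any order and unknown signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conditional tail expectation ($CTE$) of a loss with tail index $\alpha\in(1,2)$. We assume that the tail does not oscillate: above a given quantile, the minors of each order $j\le r$ of the kernel $1-F(xz)$ keep one sign. The order $r\ge3$ is arbitrary and the signs are unknown. We construct an interval that has the prescribed coverage over this class at every sample size and requires no bound on the bias.

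At smooth members of the class whose Hankel determinants do not vanish and are of polynomial order, there is a dichotomy. If all the minors are positive, every valid interval is unbounded with probability at least its confidence level. For each of the other sign patterns, our interval has length at most $n^{-(\alpha_{r-1}-1)/(2\alpha_{r-1}-\alpha)+o(1)}$ in probability, where $\alpha_j$ is the exponent of the $j$th term of the tail. When $\alpha_1,\dots,\alpha_{r-1}$ are distinct, no valid interval has a smaller order of length at that distribution. The Fr\'echet, Burr and Student laws satisfy the assumptions at all orders. At these laws a single interval, valid over the class of infinite order, has length $O_{\Pp}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
\end{abstract}

\section{Introduction and Motivation}\label{s1}

The capital held against a loss is fixed by a risk measure. The Value-at-Risk says how often a level is exceeded, but not by how much, and it is not coherent \cite{artzner}. The $CTE$ corrects both defects. For a loss $X$ with continuous distribution function $F=1-\Fb$ and quantile function $\Q$, it is
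\[
\C(t)=\E\big(X\mid X>\Q(t)\big)=\frac1{1-t}\int_t^1\Q(s)\,ds,\qquad 0<t<1.
\]
Its empirical version is asymptotically normal when the variance is finite \cite{brazauskas}. When $\Fb$ is regularly varying with index $-\alpha$ and $1<\alpha<2$, the empirical error has the larger order $\Q(1-1/n)/n=n^{-(1-1/\alpha)+o(1)}$.

Following Peng's treatment of the mean \cite{peng}, Necir, Rassoul and Zitikis \cite{necir} replaced the $k$ largest observations by a fitted Pareto tail. Laidi, Rassoul and Ould Rouis \cite{laidi} fit instead both terms of Hall's model \cite{hall}
\[
\Fb(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad \beta>\alpha,\quad d\neq0,
\]
by the censored likelihood of \cite{pengqi}, as Brahimi et al.\ \cite{brahimi} had done for the mean. The error is then stated to be of order
\begin{equation}\label{norm}
\sqrt k\,\Q(1-k/n)/n,
\end{equation}
provided that $k$ makes the remaining bias negligible. The paper \cite{laidi} ends with the problem of finding a confidence interval and its coverage probability.

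The difficulty is that the conditions on $k$ involve unknown quantities and are only asymptotic. Call an interval \emph{honest} over a class if it has the prescribed coverage at every member of the class. Without restrictions on the tail, no informative honest interval exists \cite{bahadur}. Bounds on moments give intervals that are at best of the order of the empirical error; see \cite{hammouda} for recent results. The method of M\"uller \cite{muller} uses a fixed number of extremes and is justified asymptotically, under finite variance.

More is known for the tail index. The honest intervals of Drees \cite{drees} and of Sasaki and Wang \cite{sasaki} need a bound on the bias. Carpentier and Kim \cite{carpentier} show that honest intervals cannot adapt to the second-order parameter over the usual classes, and they recover adaptation under a separation condition. Zhou \cite{zhou} allows several bias terms and obtains asymptotically honest sets, given a range for the second-order parameter and a bound on the exponent of the remainder.

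In this paper we replace all such numerical information by a qualitative assumption. The classical conditions already ask that the auxiliary functions of second and third order have constant sign near infinity. We retain only conditions of this kind, in the form of the sign-regularity of Karlin \cite{karlin}, imposed above a given quantile and up to any order $r$. We do not specify the signs. We obtain the following results.
\begin{itemize}
\item There is an interval that is honest over the whole class for every $n$ (Theorem~\ref{t1}).
\item At a regular member of the class, whose tail has at least one negative term among the first $r$, the length is that of a bias correction of order $r-3$ at its best threshold. There is no logarithmic loss (Theorem~\ref{t2}).
\item At such a member, this order cannot be improved if the first $r-1$ exponents are distinct. If no term is negative, no honest interval has a finite upper limit with probability more than one minus its confidence level (Theorem~\ref{t3}).
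\end{itemize}
We know of no published interval for the $CTE$ or the mean, under infinite variance, that is honest in finite samples over a nonparametric class and of smaller order than the empirical error.

Several ideas come from elsewhere. Shape constraints permit honest adaptive inference in regression \cite{dumbgen,cai}, and convexity of a tail is used for worst-case bounds in \cite{lam}. Extrapolation by Hankel determinants and the related formal orthogonal polynomials are classical \cite{shanks,henrici}. Our lower bound uses two-point testing as in \cite{hallwelsh}, and our threshold rule is sequential, like that of \cite{dk}.

Section~\ref{s2} defines the class and the interval and states the theorems. Section~\ref{s3} applies them to the standard loss models, and Section~\ref{s4} concludes. All proofs are in Section~\ref{s5}.

\section{Main results and their practical implementation}\label{s2}

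\subsection*{The class}

Fix $0<t\le t_0<1$, an error probability $\eta\in(0,1)$ and an order $r\ge3$, and write $m=r-1$. We consider continuous $F$ with $\E X_+<\infty$ and $\Q(t_0)>0$. Put
\[
y_0=\log\Q(t_0),\qquad V(y)=e^y\,\Fb(e^y),\qquad T(y)=\int_y^\infty V=\E(X-e^y)_+ .
\]

\begin{definition}
$F$ belongs to $\Sr$ if there are signs $\epsilon_1=1,\epsilon_2,\dots,\epsilon_r\in\{-1,1\}$ such that, for $1\le j\le r$,
\begin{equation}\label{sr}
\epsilon_j\det\big[V(u_i+v_l)\big]_{1\le i,l\le j}\ge0
\end{equation}
whenever $u_1<\dots<u_j$, $v_1<\dots<v_j$ and $u_1+v_1\ge y_0$. We set $\epsilon_0=1$ and $\sigma_j=\epsilon_j\epsilon_{j-1}$.
\end{definition}

Since $e^{u+v}$ factorizes, this is the same condition on the kernel $\Fb(xz)$. At order two it says that the local tail index $xF'(x)/\Fb(x)$ is monotone. Nothing is assumed below $\Q(t_0)$ apart from continuity.

To describe the length of the interval we use the Hankel determinants
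\[
H_j(y)=\det\big[V^{(i+l)}(y)\big]_{0\le i,l<j},\quad H_0=1,\qquad w_j=H_j/H_{j-1},\qquad \omega_j=|w_j|.
\]

\begin{definition}
$F$ is \emph{$r$-regular} if it has tail index $\alpha\in(1,2)$, $V$ is smooth on $[y_0,\infty)$, $H_1,\dots,H_r$ have no zero there, and $\log|H_j(y)|=O(y)$ for $j<r$.
\end{definition}

\begin{proposition}\label{p1}
(a) An $r$-regular $F$ belongs to $\Sr$, with $\sigma_j=\sgn w_j$. The limits $\alpha_j=1-\lim_{y\to\infty}\omega_j'(y)/\omega_j(y)$ exist for $j\le m$, and $\alpha=\alpha_1\le\dots\le\alpha_m<\infty$.

(b) Suppose that $F$ is smooth near infinity and
\begin{equation}\label{hallr}
\Fb(x)=\sum_{j=1}^rc_jx^{-\beta_j}+o(x^{-\beta_r}),\qquad c_j\ne0,\quad \beta_1<\dots<\beta_r,\quad \beta_1\in(1,2),
\end{equation}
where the expansion may be differentiated $2r-2$ times. If $t_0$ is close enough to $1$, then $F$ is $r$-regular, $\sigma_j=\sgn c_j$ and $\omega_j(y)\asymp e^{(1-\beta_j)y}$. In particular $\alpha_j=\beta_j$ for $j\le m$.
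\end{proposition}

So $w_j$ plays the role of the $j$th term of the tail, whether or not an expansion exists. For $r$-regular $F$, the function $e^yV/\omega_m^2$ has a logarithmic derivative tending to $2\alpha_m-\alpha>1$. For large $n$, let $y_n$ be the largest solution of $n\,\omega_m(y)^2=e^yV(y)$, and put
\begin{equation}\label{delta}
k_n=n\Fb(e^{y_n}),\qquad \delta_n=\omega_m(y_n)=\frac{\sqrt{k_n}\,\Q(1-k_n/n)}{n}.
\end{equation}
This is (\ref{norm}) at the threshold where the $m$th term equals the noise. We have $y_n\sim(\log n)/(2\alpha_m-\alpha)$, so
\[
\delta_n=n^{-\frac{\alpha_{r-1}-1}{2\alpha_{r-1}-\alpha}+o(1)} .
\]
Under (\ref{hallr}), $\delta_n$ has exactly the order of this power. Moreover $k_n=(\omega_1/\omega_m)^2(y_n)\to\infty$ by Lemma~\ref{l2} below. Since $1/\alpha>1/2$, Potter's bounds give $\delta_n=o(\Q(1-1/n)/n)$ for every $r$-regular $F$.

\subsection*{The interval}

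We observe $2n$ independent copies of $X$, with $n\ge2$. The smallest singular value of a matrix is denoted by $s_{\min}$.

\emph{Step 1: the sample fraction.} The second half of the sample is used only here. For an integer $L$, let $N(L)$ be the number of $i>n$ with $X_i>e^L$. Call $L$ \emph{flat} if
\[
s_{\min}\big([N(L+i+l)]_{0\le i,l<m}\big)\le2m\sqrt{N(L)}.
\]
Let $\widehat k$ be the largest of $1$ and the values $N(L)\le n/\log n$ with $L$ flat.

\emph{Step 2: a band.} Let $F_n$, $\Q_n$ and $X_{n:n}$ be the empirical distribution function, quantile function and maximum of $X_1,\dots,X_n$. Put
\[
g(s)=\frac{\sqrt{\widehat k+ns}}{n\sqrt\eta}\Big\{1+\log\big(1+ns/\widehat k\big)\Big\}.
\]
Let $B^-(x)$ and $B^+(x)$ be the smallest and largest $s\in[0,1]$ with $|\Fb_n(x)-s|\le g(s)$. Define
\begin{align*}
\Lambda_n(x)&=\int_t^1\min(\Q_n(s),x)\,ds,\\
R_n(x)&=\int_{-\infty}^x\Big\{\big(1-t-B^-(u)\big)_+-\big(1-t-B^+(u)\big)_+\Big\}\,du .
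\end{align*}
An integer $L$ is \emph{admissible} if $B^+(e^L)\le1-t_0$ and $e^L\le X_{n:n}$.

\emph{Step 3: the sign constraints.} For $z=(z_0,\dots,z_{2m})$, let $D_j(z)=\det[z_{i+l}]_{0\le i,l<j}$. Let $P_j(z;\rho)$ be the same determinant with its last row replaced by $(1,\rho,\dots,\rho^{j-1})$.

A number $\theta$ is \emph{accepted} if there are signs $\epsilon_1=1,\epsilon_2,\dots,\epsilon_r$ with the following property. For each admissible $L$ there are $v,z\in\mathbb R^{2m+1}$ and $\rho\in[0,1]$ such that, for $0\le i\le2m$,
\begin{equation}\label{box}
B^-(e^{L+i})\le v_i\le B^+(e^{L+i}),\qquad \big|z_i-(1-t)\theta+\Lambda_n(e^{L+i})\big|\le R_n(e^{L+i}),
\end{equation}
and, for $1\le j\le r$,
\begin{equation}\label{con}
\epsilon_jD_j(v)\ge0,\qquad\epsilon_jD_j(z)\ge0,\qquad\epsilon_jP_j(z;\rho)\ge0 .
\end{equation}
The interval $I_{n,r}(\eta)$ is the convex hull of the accepted values.

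\medskip
At each level this is a system of polynomial inequalities in $4r-1$ unknowns, and there are $O_{\Pp}(\log n)$ levels under a heavy tail. The three constraints in (\ref{con}) have different roles.
\begin{itemize}
\item The first learns the signs from the data.
\item The second is affine in $\theta$ when $z$ is at the centre of its box. Its root is the extrapolation of the $CTE$ by $j-1$ power terms, that is, a Pareto fit for $j=2$ and a fit of Hall's model for $j=3$. It says that the error of this extrapolation has the sign $\sigma_j$. If $\sigma_{r-1}\neq\sigma_r$, the last two extrapolations enclose the true value.
\item If $\sigma_{r-1}=\sigma_r$, these two extrapolations err on the same side. The third constraint then supplies the missing bound, by excluding a small component that decays more slowly than the visible tail.
\end{itemize}

\subsection*{The theorems}

\begin{theorem}\label{t1}
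For every $n\ge2$, every $r\ge3$ and every $F\in\Sr$,
\[
\Pp_F\big(\C(t)\in I_{n,r}(\eta)\big)\ge1-\eta .
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $F$ be $r$-regular, and suppose that at least one of $\sigma_2,\dots,\sigma_r$ is negative. Then
\[
\sup_{\theta\in I_{n,r}(\eta)}|\theta-\C(t)|=O_{\Pp}(\delta_n),
\]
where the supremum over the empty set is $0$.
\end{theorem}

\begin{theorem}\label{t3}
Let $J_n$ be any interval based on $2n$ observations whose coverage is at least $1-\eta$ at every member of $\Sr$. Let $F$ be $r$-regular.

(a) If $\alpha_1<\dots<\alpha_{r-1}$, then for every $\kappa>0$ there is $b>0$ such that the length $|J_n|$ satisfies
\[
\liminf_{n\to\infty}\Pp_F\big(|J_n|\ge b\,\delta_n\big)\ge1-2\eta-\kappa .
\]

(b) If $\sigma_1=\dots=\sigma_r=1$, then $\Pp_F(\sup J_n=\infty)\ge1-\eta$ for every $n$.
\end{theorem}

Both parts of Theorem~\ref{t3} hold at the given $F$, and not merely in the worst case. For a tail of the form (\ref{hallr}), with $t_0$ as in Proposition~\ref{p1} and $\eta<1/2$, the three theorems give a complete answer. An honest interval can shrink if and only if one of $c_2,\dots,c_r$ is negative. In that case the best order of length is $n^{-(\beta_{r-1}-1)/(2\beta_{r-1}-\beta_1)}$.

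\section{Study of the standard models}\label{s3}

The simulations of \cite{laidi} use the Fr\'echet model $F(x)=\exp(-x^{-\alpha})$ and the Burr model $\Fb(x)=(1+x^\tau)^{-\lambda}$, for which $\alpha=\lambda\tau$. We treat these models analytically and report no simulation.

\begin{proposition}\label{p2}
Let $\Q(t_0)>0$. The Fr\'echet, Burr and Student laws with tail index $\alpha\in(1,2)$ are $r$-regular for every $r$, with $\sigma_j=(-1)^{j-1}$. Their exponents $\alpha_j$ are $j\alpha$, $\alpha+(j-1)\tau$ and $\alpha+2(j-1)$, respectively. The lognormal, gamma and Weibull laws also belong to every $\Sr$.
\end{proposition}

Table~\ref{tab} gives the resulting rates. For the Fr\'echet and Burr models, the conditions in \cite{laidi} force $k=o(n^{4(\beta-\alpha)/(4\beta-3\alpha)})$, and this power is the order of $k_n$ for $r=4$. Hence the interval of order $4$ is already of smaller order than every normalization (\ref{norm}) allowed there. From order $5$ on, the gain is a power of $n$.

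\begin{table}[h]
\centering
\caption{The exponent $\ell$ such that the error of the empirical $CTE$, or the optimal honest length over $\Sr$, is of order $n^{-\ell}$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Model & Empirical & $r=3$ & $r=4$ & $r=5$\\ \hline
Fr\'echet, $\alpha=1.5$ & $1/3$ & $4/9$ & $7/15$ & $10/21$\\
Fr\'echet, $\alpha=1.75$ & $3/7$ & $10/21$ & $17/35$ & $24/49$\\
Burr, $\tau=1$, $\alpha=1.5$ & $1/3$ & $3/7$ & $5/11$ & $7/15$\\
Burr, $\tau=1$, $\alpha=1.75$ & $3/7$ & $7/15$ & $11/23$ & $15/31$\\ \hline
\end{tabular}
\end{table}

Since $\alpha_j\to\infty$ in these models, a union bound in Theorem~\ref{t1}, together with Theorem~\ref{t2}, gives the following.

\begin{corollary}
The interval $\bigcap_{r\ge3}I_{n,r}(2^{2-r}\eta)$ has coverage at least $1-\eta$ over $\bigcap_r\Sr$ for every $n\ge2$. At each Fr\'echet, Burr or Student law with $\alpha\in(1,2)$, its length is $O_{\Pp}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
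\end{corollary}

The signs do not always alternate. A symmetric stable law with irrational index $\alpha\in(1,2)$ satisfies (\ref{hallr}) with $\beta_j=j\alpha$, and $c_j$ has the sign of $\sin(j\pi(2-\alpha)/2)$ \cite{zolotarev}. These signs come in runs. For $t_0$ close to $1$ and $\eta<1/2$, an honest interval over $\Sr$ can therefore shrink at this law exactly when $r>2/(2-\alpha)$.

\section{Conclusion}\label{s4}

Constancy of signs above a known quantile is enough to certify bias reduction of any order in finite samples. The signs can be learnt from the data, and at regular tails only the positive pattern is an obstruction. For all other patterns we found the optimal order of length, when the exponents are distinct.

Some questions remain. The band is conservative and we have not optimized constants, so the comparison in Table~\ref{tab} concerns rates only. The lower bound is open when exponents coincide, although Theorem~\ref{t2} covers that case. Degenerate tails such as the exact Pareto law are covered by Theorem~\ref{t1} but not by Theorem~\ref{t2}.

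\section{Proofs}\label{s5}

We write $\partial$ for differentiation, and $C,c$ for positive constants that do not depend on $n$. Recall that $s_{\min}$ is $1$-Lipschitz for the operator norm, and that a perturbation of norm less than $s_{\min}$ does not change the sign of a determinant. Sylvester's identity $H_jH_j''-H_j'^2=H_{j+1}H_{j-1}$ gives
\begin{equation}\label{syl}
(\log|H_j|)''=w_{j+1}/w_j .
\end{equation}

\subsection{Two lemmas on determinants}

The first lemma is a form of P\'olya's mean value theorem \cite{polya,karlin}. We include the proof because we need to allow a jump in the highest derivative.

\begin{lemma}\label{l1}
Let $W$ be of class $C^{2m-2}$ on $[y_0,\infty)$, and smooth up to one point from either side. Suppose that its Hankel determinants $H_j$ have the strict signs $\epsilon_j$ for $j\le m$, and that $\sigma_m\sigma_rH_m'/H_m$ is nondecreasing. Then $W$ satisfies (\ref{sr}) for $j\le r$. If $W$ is smooth and $H_r$ has no zero, all these inequalities are strict.
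\end{lemma}

\begin{proof}
Let $f_1,\dots,f_k$ have Wronskians $\mathcal W_j=\mathcal W(f_1,\dots,f_j)$ that are positive for $j<k$, and let $u_1<\dots<u_k$. Dividing by $f_1$ and subtracting neighbouring columns, we get
\[
\det[f_i(u_l)]=\prod_{l}f_1(u_l)\int_{u_l<x_l<u_{l+1}}\det\big[(f_{i+1}/f_1)'(x_l)\big]_{i,l<k}\,dx .
\]
The Wronskians of the new functions are those of the old ones divided by powers of $f_1$. After $k-2$ such steps two functions remain. The first is positive, and their ratio is
\[
R=\mathcal W(f_1,\dots,f_{k-2},f_k)/\mathcal W_{k-1},\qquad R'=\mathcal W_{k-2}\mathcal W_k/\mathcal W_{k-1}^2 .
\]
Thus $\det[f_i(u_l)]\ge0$ if $R$ is nondecreasing, with strict inequality if $\mathcal W_k>0$.

Take $f_i=\sigma_iW^{(i-1)}(\cdot+v)$. Then $\mathcal W_j=\epsilon_jH_j$, and $R=\sigma_m\sigma_rH_m'/H_m$ when $k=r$. The functions that are differentiated in the $r-2$ steps are absolutely continuous. Hence $\epsilon_j\det[W^{(i-1)}(u_l+v)]_{i,l\le j}$ is positive for $j\le m$ and nonnegative for $j=r$. These determinants are the Wronskians, in $v$, of the functions $\sigma_lW(u_l+\cdot)$, which are of class $C^m$ because $m\le2m-2$. A second application gives (\ref{sr}), and also the strict version.
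\end{proof}

Now let $F$ be $r$-regular. For polynomials $p,q$ in $\zeta$, put $\langle p,q\rangle_y=(pq)(\partial)V(y)$. For $j\le m$, let $p_{j,y}$ be the monic polynomial of degree $j$ orthogonal to all lower degrees, so that $\langle p_{j,y},p_{j,y}\rangle_y=w_{j+1}(y)$.

Let $V_{j,y}$ solve $p_{j,y}(\partial)V_{j,y}=0$, with the same derivatives as $V$ at $y$ of orders less than $j$. Put $T_{j,y}(x)=\int_x^\infty V_{j,y}$, which converges for large $y$ by part (a) below. We set $V_{0,y}=0$ and $\omega_0=\infty$.

\begin{lemma}\label{l2}
The following statements hold as $y\to\infty$.

(a) For $j\le m$, $\omega_j'/\omega_j$ has a finite limit $-\gamma_j$, and $\alpha-1=\gamma_1\le\dots\le\gamma_m$. We have $\omega_{j+1}/\omega_j\to0$ for $j<m$, and $p_{j,y}\to\prod_{a\le j}(\zeta+\gamma_a)$ for $j\le m$.

(b) There is $\gamma>0$ such that, for $0\le j\le m$ and $x\ge y$,
\[
\big(|T-T_{j,y}|+|V-V_{j,y}|+|V'-V_{j,y}'|\big)(x)\le\xi_j(y)e^{-\gamma(x-y)},
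\]
where $\xi_j=O(\omega_{j+1})$ for $j<m$ and $\xi_m=o(\omega_m)$.

(c) For $1\le j\le m$, the matrices $[V_{j,y}(y+i+l)]$ and $[T_{j,y}(y+i+l)]$, with $0\le i,l<j$, have $s_{\min}\asymp\omega_j(y)$. For $0\le j\le m$ and $\Delta\ne0$, the matrix
\[
\big[T_{j,y}(y+i+l)+\Delta\big]_{0\le i,l\le j}
\]
has $s_{\min}\ge c\min(\omega_j(y),|\Delta|)$, and its determinant has the sign $\epsilon_j\sgn\Delta$.
\end{lemma}

\begin{proof}
(a) By (\ref{syl}), $\log|H_j|$ is convex or concave for $j\le m$. It is $O(y)$, so its derivative has a finite limit. Hence the $\gamma_j$ exist, and $\omega_{j+1}/\omega_j$ is integrable for $j\le m$. Since $\omega_1=V$, we have $\gamma_1=\alpha-1$. For $j<m$, the integrable function $\omega_{j+1}/\omega_j$ has a logarithmic derivative tending to $\gamma_j-\gamma_{j+1}$. So it tends to $0$, and $\gamma_j\le\gamma_{j+1}$.

Differentiating $w_{j+1}=\langle p_{j,y},p_{j,y}\rangle_y$ and using orthogonality gives $w_{j+1}'=\langle\zeta p_{j,y},p_{j,y}\rangle_y$. The three-term recurrence is therefore
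\[
p_{j+1,y}=\Big(\zeta-\frac{w_{j+1}'}{w_{j+1}}\Big)p_{j,y}-\frac{w_{j+1}}{w_j}\,p_{j-1,y},\qquad j<m,
\]
with no last term when $j=0$. The limits of the polynomials follow.

(b) The case $j=0$ follows from (a), so let $j\ge1$. By orthogonality, $V$ and $V_{j,y}$ have the same derivatives at $y$ up to order $2j-1$, and those of order $2j$ differ by $w_{j+1}(y)$.

Differentiate these identities, and the equation for $V_{j,y}$, with respect to $y$. We find that $(d/dy)V_{j,y}$ is annihilated by $p_{j,y}(\partial)^2$, and that its derivatives of orders $0,\dots,2j-1$ at $y$ are $0,\dots,0,w_{j+1}(y)$. It therefore equals $w_{j+1}(y)K_{j,y}(\cdot-y)$, where $K_{j,y}$ has Laplace transform $1/p_{j,y}^2$. Since $V_{j,x}(x)=V(x)$,
\[
V(x)-V_{j,y}(x)=\int_y^xw_{j+1}(s)K_{j,s}(x-s)\,ds .
\]
As $K_{j,s}(0)=0$, the same formula holds for the first derivatives.

Fix $0<2\gamma<\gamma_1$. For large $s$, Laplace inversion along a fixed contour around the limiting roots gives $|K_{j,s}(u)|+|K_{j,s}'(u)|\le Ce^{-2\gamma u}$. Also $\omega_a(s)\le\omega_a(y)e^{-2\gamma(s-y)}$ for $a\le m$ and $s\ge y$. This proves the bounds on $V$ and $V'$ when $j<m$. When $j=m$, write $\omega_r=\omega_m\cdot(\omega_r/\omega_m)$ and use $\int_y^\infty\omega_r/\omega_m\to0$. The bound on $T$ follows by integration.

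(c) Let $\phi_1,\dots,\phi_j$ be the solutions of $p_{j,y}(\partial)\phi=0$ with $p_{i-1,y}(\partial)\phi_a(0)=1_{\{i=a\}}$ for $i\le j$. Then
\[
V_{j,y}(y+u+v)=\sum_{a\le j}w_a(y)\phi_a(u)\phi_a(v),
\]
because both sides solve the equation in each variable and have the same initial data.

The map $\phi\mapsto\int_\cdot^\infty\phi$ acts on the solution space as $(-\partial)^{-1}$. Its matrix $A$ in this basis converges, and $\det A=1/p_{j,y}(0)$ has a positive limit. Put
\[
\Omega=\diag(w_1,\dots,w_j),\qquad\Phi=[\phi_a(i)]_{0\le i<j,\,a\le j},\qquad\Phi_+=[\phi_1(i),\dots,\phi_j(i),1]_{0\le i\le j}.
\]
The three matrices in the statement are
\[
\Phi\,\Omega\,\Phi^\top,\qquad\Phi A\,\Omega\,\Phi^\top,\qquad\Phi_+\diag(A,1)\diag(\Omega,\Delta)\,\Phi_+^\top .
\]
A nonzero solution of a constant-coefficient equation of order $k$ with real characteristic roots has fewer than $k$ real zeros. Hence $\Phi$ and $\Phi_+$ have invertible limits. The claims follow, since $\omega_j=\min_{a\le j}\omega_a$ for large $y$.
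\end{proof}

\subsection{Proofs of Propositions \ref{p1} and \ref{p2}}

Proposition~\ref{p1}(a) follows from (\ref{syl}) and Lemmas~\ref{l1} and \ref{l2}(a). Under (\ref{hallr}), the matrix that defines $H_j$ equals
\[
M\diag\big(c_ae^{(1-\beta_a)y}\big)_{a\le j}M^\top+o\big(e^{(1-\beta_j)y}\big),
\]
where $M$ is an invertible Vandermonde matrix. Thus $H_j\sim(\det M)^2\prod_{a\le j}c_ae^{(1-\beta_a)y}$, which proves (b).

For Proposition~\ref{p2}, let $S(y)=\Fb(e^y)$, $f=-S'$ and $\chi=-(\log f)''$. In all six models $\chi>0$ and $(\log\chi)''=-b\chi$ for a constant $b\ge0$. Indeed, for the Burr and Student laws $f\propto e^{ay}(1+Ce^{\tau y})^{-\mu}$ and $b=2/\mu$. For the other four, $\log\chi$ is affine.

Let $H_j(f)$ be the Hankel determinants of $f$, and put $q_j=-(\log|H_j(f)|)''$, so that $q_0=0$ and $q_1=\chi$. Sylvester's identity gives
\[
H_{j+1}(f)=-q_jH_j(f)^2/H_{j-1}(f),\qquad q_{j+1}=2q_j-q_{j-1}-(\log q_j)''.
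\]
By induction, $q_j=\{j+bj(j-1)/2\}\chi>0$, and $H_j(f)$ has the strict sign $\epsilon_j=(-1)^{j(j-1)/2}$.

Let $\mathbf f=(f,f',\dots,f^{(j-1)})$. The first row of the Hankel matrix of $S$ is $\int_y^\infty\mathbf f$, and the others are $-\mathbf f(y),\dots,-\mathbf f^{(j-2)}(y)$. Therefore
\[
H_j(S)(y)=\int_y^\infty\det\big[\mathbf f(y);\dots;\mathbf f^{(j-2)}(y);\mathbf f(x)\big]\,dx .
\]
The integrand is a limit of positive multiples of determinants $\det[\mathbf f(u_i)]$ with $u_1<\dots<u_j$. These have the sign $\epsilon_j$ by the proof of Lemma~\ref{l1}. As $x\downarrow y$, the integrand is equivalent to $H_j(f)(y)(x-y)^{j-1}/(j-1)!$, so it is not identically zero. Hence $H_j=e^{jy}H_j(S)$ has the strict sign $\epsilon_j$ for every $j$, and $F\in\Sr$ by Lemma~\ref{l1}. For the three heavy-tailed laws, the growth of $H_j$ and the exponents are read from the convergent series of $\Fb$, as in Proposition~\ref{p1}(b). \qed

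\subsection{Proof of Theorem \ref{t1}}

We use the inequality of Birnbaum and Marshall \cite{bm}. If $M$ is a right-continuous square-integrable martingale started at $0$, and $q$ is positive and nondecreasing, then $\Pp(\sup|M|/q>1)\le\int q^{-2}\,d\,\E M^2$.

Condition on the second half of the sample, so that $g$ is fixed. Let $G_n$ be the empirical distribution function of the uniform variables $\Fb(X_i)$, $i\le n$. The martingale $M(s)=(G_n(s)-s)/(1-s)$ has $\E M^2=s/(n(1-s))$. With $q(s)=Kg(s)/(1-s)$ we obtain, for every $K>0$,
\begin{equation}\label{band}
\Pp\big(|\Fb_n(x)-\Fb(x)|>Kg(\Fb(x))\text{ for some }x\big)\le\frac1{nK^2}\int_0^1\frac{ds}{g(s)^2}\le\frac\eta{K^2}.
\end{equation}
Take $K=1$ and work on the complementary event, on which $B^-\le\Fb\le B^+$. Define
\begin{equation}\label{Lam}
\Lambda(x)=\int_t^1\min(\Q(s),x)\,ds=(1-t)x-\int_{-\infty}^x\big(1-t-\Fb(u)\big)_+\,du .
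\end{equation}
The same identity holds for $\Lambda_n$ and $\Fb_n$, so $|\Lambda_n-\Lambda|\le R_n$. Every admissible $L$ satisfies $L\ge y_0$, and
\begin{equation}\label{key}
T(y)=(1-t)\C(t)-\Lambda(e^y),\qquad y\ge y_0 .
\end{equation}
Hence $\theta=\C(t)$, $v_i=\Fb(e^{L+i})$ and $z_i=T(L+i)$ satisfy (\ref{box}). We check (\ref{con}) with the signs of $F$.

The first constraint is (\ref{sr}). Subtracting neighbouring rows, with $u_{j+1}=\infty$, gives
\[
\det[T(u_i+v_l)]=\int_{u_i<x_i<u_{i+1}}\det[V(x_i+v_l)]\,dx .
\]
So $T$ satisfies (\ref{sr}) with the same signs, which gives the second constraint.

Suppose that $T>0$ everywhere. By the case $j=2$, the ratios $T(N+1)/T(N)$ are monotone in the integer $N\ge y_0$, so they converge to some $\rho\in[0,1]$. The row $(T(N+l)/T(N))_{0\le l<j}$ tends to $(1,\rho,\dots,\rho^{j-1})$, and the third constraint follows from (\ref{sr}) for $T$.

Otherwise, take $\rho=0$ and let $N$ be the last integer with $T(N)>0$. If $N\ge L+j-1$, use the row with index $N$, which is $(1,0,\dots,0)$ after normalization. If $N<L+j-1$ and $j\ge2$, the last two rows of $P_j(z;0)$ are linearly dependent. Finally, $P_1=1$. Thus $\C(t)$ is accepted. \qed

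\subsection{Proof of Theorem \ref{t2}}

\begin{lemma}\label{l3}
If $F$ is $r$-regular, then $\widehat k/k_n$ and $k_n/\widehat k$ are bounded in probability.
\end{lemma}

\begin{proof}
Let $S(y)=\Fb(e^y)$ and $A(L)=[S(L+i+l)/S(L)]_{0\le i,l<m}$. By Lemma~\ref{l2}(b) and (c), $s_{\min}(A(L))\asymp\omega_m(L)/\omega_1(L)$ for large $L$. Put $Z(y)=\sqrt{nS(y)}\,\omega_m(y)/\omega_1(y)$. Then $Z(y_n)=1$, and $(\log Z^2)'\le-1$ beyond a fixed point $y_*$.

Let $E(L)$ be the Frobenius norm of $[N(L+i+l)]-N(L)A(L)$. Given $\mathcal F_L=\sigma(N(L'):L'\le L)$, the count $N(L+i)$ is binomial with parameters $N(L)$ and $S(L+i)/S(L)$. Hence
\[
\E\big(E(L)^2\mid\mathcal F_L\big)\le m^2N(L)/4 .
\]
Fix a large integer $K$.

First let $y_*\le L\le y_n-K$. By Chebyshev's inequality, $N(L)\ge nS(L)/2$ except with probability $C/Z(L)^2$. In that case $L$ can be flat only if $E(L)\ge(cZ(L)-2m)\sqrt{N(L)}$, which also has probability at most $C/Z(L)^2$. Summing over $L$, we see that none of these levels is flat, except with probability $Ce^{-K}$. With probability tending to one, all levels $L<y_*$ have $N(L)>n/\log n$.

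Next take $L_i=\lceil y_n\rceil+K+2mi$ for $0\le i\le K$. We have $nS(L_i)\asymp k_n\to\infty$ and $k_n=o(n/\log n)$. So $N(L_i)/(nS(L_i))\to1$ in probability. As $Z(L_i)\le e^{-K/2}$, with probability tending to one
\[
N(L_i)\le n/\log n\quad\text{and}\quad N(L_i)\,s_{\min}(A(L_i))\le m\sqrt{N(L_i)}\quad\text{for all }i.
\]
Then $L_i$ is flat unless $E(L_i)>m\sqrt{N(L_i)}$. This event belongs to $\mathcal F_{L_i+2m}$ and has conditional probability at most $1/4$ given $\mathcal F_{L_i}$. So some $L_i$ is flat, except with probability $4^{-K}+o(1)$.

Outside these exceptional events, $N(L_K)\le\widehat k\le\max\{1,N(\lfloor y_n\rfloor-K)\}$. For fixed $K$, both bounds are of exact order $k_n$ in probability.
\end{proof}

By Lemma~\ref{l3} and (\ref{band}), it suffices to prove a deterministic bound on an event where
\[
K_0^{-1}\le\widehat k/k_n\le K_0\qquad\text{and}\qquad|\Fb_n-\Fb|\le K_0\,g(\Fb),
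\]
with $K_0$ fixed. All estimates below are uniform on this event and over the accepted values $\theta$.

\medskip
\emph{Step 1: the stochastic error.} We have $g(s)/(s+\widehat k/n)\le2(\eta\widehat k)^{-1/2}\to0$. Hence $g(B^\pm)\sim g(\Fb_n)\sim g(\Fb)$ uniformly, and
\[
|B^\pm-\Fb|\le Cg(\Fb)\le Cg(1)\to0 .
\]
Fix $u_0<\Q(t)$. For large $n$, the integrands in $R_n$, in (\ref{Lam}) and in its empirical version vanish below $u_0$. Fix $a\in(1/2,1/\alpha)$ and put $x_n=e^{y_n}$. For $x\le x_n$, Karamata's theorem and (\ref{delta}) give
\[
R_n(x)+|\Lambda_n(x)-\Lambda(x)|\le C\frac{\sqrt{k_n}}n\int_{u_0}^{x_n}\Big(\frac{\Fb(u)}{\Fb(x_n)}\Big)^adu\le C\delta_n .
\]

Fix an integer $L_*$ with $F(e^{L_*})>t_0$. For large $n$, all integers in $[L_*,y_n]$ are admissible. At the level $L_*$ we have $v_i=\Fb(e^{L_*+i})+o(1)$. By the strict form of Lemma~\ref{l1}, the first constraint in (\ref{con}) forces the signs to be those of $F$.

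Let $\theta$ be accepted, and put $\Delta=(1-t)(\theta-\C(t))$. By (\ref{box}) and (\ref{key}), at every level $L\in[L_*,y_n-2m]$,
\begin{equation}\label{z}
z_i=T(L+i)+\Delta+O(\delta_n),\qquad0\le i\le2m .
\end{equation}

\medskip
\emph{Step 2: one-sided bounds.} Take $L_n=\lfloor y_n\rfloor-K$ with $K\ge2m$ fixed. Then $\omega_m(L_n)/\delta_n$ has bounded order, and it can be made as large as we wish by the choice of $K$.

Let $0\le j\le m$. By (\ref{z}) and Lemma~\ref{l2}(b), the matrix of $D_{j+1}(z)$ at level $L_n$ is within $C(\xi_j(L_n)+\delta_n)$ of the last matrix in Lemma~\ref{l2}(c). For large $K$ and $n$, this distance is less than $c\,\omega_j(L_n)$. If it is also less than $c|\Delta|$, then $D_{j+1}(z)$ has the strict sign $\epsilon_j\sgn\Delta$, and (\ref{con}) yields $\sgn\Delta=\sigma_{j+1}$. We conclude that
\begin{equation}\label{one}
-\sigma_{j+1}\Delta\le C\big(\xi_j(L_n)+\delta_n\big),\qquad0\le j\le m .
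\end{equation}
For $j=m-1$ and $j=m$, the right side is $O(\delta_n)$. This proves the theorem when $\sigma_m\ne\sigma_r$.

\medskip
\emph{Step 3: the case $\sigma_m=\sigma_r$.} Both signs occur among the $\sigma_j$, so (\ref{one}) gives $|\Delta|\le C\omega_1(L_n)\to0$. Suppose that $|\Delta|>M\omega_m(L_n)$, where $M$ is a large constant. We derive a contradiction.

Let $L\le L_n$ be the smallest integer not less than $L_*$ with $M\omega_m(L)<|\Delta|$. Then $L\to\infty$, because $\Delta\to0$. By minimality and Lemma~\ref{l2}(a),
\[
\delta_n\le\omega_m(L),\qquad M\omega_m(L)<|\Delta|\le CM\omega_m(L)=o(\omega_{m-1}(L)).
\]
Consider the vector $z$ and the number $\rho$ at this level. When $D_j(z)\ne0$, put $\pi_j(\zeta)=P_{j+1}(z;\zeta)/D_j(z)$, and let $\pi_0=1$. The polynomial $\pi_j$ is monic of degree $j$, and its coefficients solve $\sum_l\pi_{j,l}z_{i+l}=0$ for $0\le i<j$. So the $\pi_j$ are the orthogonal polynomials for the moments $z_i$.

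For $1\le j<m$, we have $z_i=T_{j,L}(L+i)+o(\omega_j(L))$. The sequence $T_{j,L}(L+i)$ obeys the linear recurrence whose characteristic roots are the exponentials of the roots of $p_{j,L}$. By Lemma~\ref{l2}(a) and (c), $D_j(z)\ne0$ and, coefficientwise,
\begin{equation}\label{pij}
\pi_j=\prod_{a\le j}(\zeta-e^{-\gamma_a})+o(1).
\end{equation}
Similarly, $z_i=T_{m-1,L}(L+i)+\Delta+O(\omega_m(L))$. The main term obeys the recurrence of order $m-1$ multiplied by $\zeta-1$, and its Hankel matrix of order $m$ has $s_{\min}\ge c|\Delta|\ge cM\omega_m(L)$. For large $M$, it follows that $D_m(z)\ne0$ and
\begin{equation}\label{pim}
\pi_m=(\zeta-1)\prod_{a<m}(\zeta-e^{-\gamma_a})+O(1/M)+o(1).
\end{equation}

The three-term recurrence reads
\[
\pi_m=(\zeta-a_*)\pi_{m-1}-b_*\pi_{m-2},\qquad b_*=D_m(z)D_{m-2}(z)/D_{m-1}(z)^2,
\]
with $D_0=1$. By (\ref{con}), $b_*$ has the strict sign $\sigma_m\sigma_{m-1}$. Comparing the coefficients of $\zeta^{m-1}$ and using (\ref{pij}) and (\ref{pim}), we get $a_*=1+O(1/M)+o(1)$.

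The third constraint in (\ref{con}) says that $u_j=\sigma_{j+1}\pi_j(\rho)\ge0$ for $0\le j\le m$. Since $\sigma_{m+1}=\sigma_m$, the recurrence becomes
\[
u_m=(\rho-a_*)\,u_{m-1}-|b_*|\,u_{m-2}.
\]
Consecutive orthogonal polynomials have no common zero, so $u_{m-1}$ and $u_{m-2}$ are not both zero. As $u_m\ge0$, this forces $\rho\ge a_*$.

On the other hand, $\sigma_{j+1}=-1$ for some $1\le j<m$, because a negative sign exists and $\sigma_r=\sigma_m$. For this $j$ we have $\pi_j(\rho)\le0$, and (\ref{pij}) gives $\rho\le e^{-\gamma_1}+o(1)$. Since $e^{-\gamma_1}<1$, the two bounds on $\rho$ are incompatible for large $M$ and $n$. Therefore $|\Delta|\le M\omega_m(L_n)=O(\delta_n)$. \qed

\subsection{Proof of Theorem \ref{t3}}

\emph{Part (a).} We change the tail beyond $y=y_n+K$, with $K$ fixed, in a way that keeps all the signs. Fix $0<h<\gamma_m-\gamma_{m-1}$ and put
\[
\widetilde p=p_{m,y}-\sigma_m\sigma_r\,h\,p_{m-1,y}.
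\]
By Lemma~\ref{l2}(a), for large $n$ the roots $-\nu_1>\dots>-\nu_m$ of $\widetilde p$ are real and negative. They satisfy $\nu_j\to\widetilde\gamma_j$, where $\widetilde\gamma_j=\gamma_j$ for $j<m$ and $\widetilde\gamma_m=\gamma_m-\sigma_m\sigma_rh$. These limits are distinct.

Let $U(x)=\sum_jb_je^{-\nu_j(x-y)}$ have the same derivatives as $V$ at $y$ of orders less than $m$. We have $\langle\widetilde p,\zeta^i\rangle_y=0$ for $i\le m-2$, and $\langle\widetilde p,\zeta^{m-1}\rangle_y=-\sigma_rh\,\omega_m(y)$. Hence
\begin{equation}\label{jump}
(U-V)^{(i)}(y)=0\quad(i\le2m-2),\qquad(U-V)^{(2m-1)}(y)=\sigma_rh\,\omega_m(y).
\end{equation}

\emph{The coefficients.} By (\ref{jump}), $\langle p,q\rangle_y=\sum_jb_jp(-\nu_j)q(-\nu_j)$ for polynomials of degree less than $m$. Let $\ell_j$ be the Lagrange polynomial of the node $-\nu_j$, and let $d_j$ be the coefficient of $p_{j-1,y}$ in its expansion in the basis $p_{0,y},\dots,p_{m-1,y}$. Evaluating $\langle\ell_j,p_{j-1,y}\rangle_y$ in two ways gives
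\[
b_j\,p_{j-1,y}(-\nu_j)=d_j\,w_j(y).
\]
The basis tends to the Newton basis of the limiting nodes, so $d_j$ tends to the divided difference $1/\prod_{i<j}(\widetilde\gamma_i-\widetilde\gamma_j)$. Therefore
\[
b_j\sim w_j(y)\Big/\prod_{i<j}(\widetilde\gamma_i-\widetilde\gamma_j)^2 .
\]
In particular, $\sgn b_j=\sigma_j$ and $b_{j+1}/b_j\to0$.

\emph{The new distribution belongs to $\Sr$.} By the Cauchy--Binet formula,
\[
H_j(U)(x)=\sum_{|J|=j}\ \prod_{a\in J}b_ae^{-\nu_a(x-y)}\prod_{a<a',\ a,a'\in J}(\nu_a-\nu_{a'})^2 .
\]
The term $J=\{1,\dots,j\}$ dominates, uniformly in $x\ge y$. So $H_j(U)$ has the strict sign $\epsilon_j$ for $j\le m$, while $H_r(U)=0$.

Let $W=V$ up to $y$ and $W=U$ after $y$. Consider $\sigma_m\sigma_rH_m'/H_m$ for the function $W$. By (\ref{syl}), it increases before $y$ and is constant after $y$. The derivative of order $2m-1$ enters $H_m'$ only once, with cofactor $H_{m-1}$. So by (\ref{jump}) the jump at $y$ equals $h>0$. By Lemma~\ref{l1}, $W$ satisfies (\ref{sr}).

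Define $G$ by $G=F$ up to $e^y$ and $\overline G(e^x)=e^{-x}U(x)$ for $x\ge y$. Under $G$, the density of $\log X$ on $(y,\infty)$ is
\[
f_G(x)=e^{-x}(U-U')(x)\ge c\,\omega_1(y)\,e^{-x-\nu_1(x-y)}>0 .
\]
Thus $G$ is a continuous distribution function with a finite $CTE$ and the same $t_0$-quantile as $F$. Hence $G\in\Sr$.

\emph{Separation.} The function $U-V_{m,y}$ is annihilated by $(p_{m,y}\widetilde p)(\partial)$, and its initial data are those in (\ref{jump}). It therefore equals $\sigma_rh\,\omega_m(y)\widetilde K(\cdot-y)$, where $\widetilde K$ has Laplace transform $1/(p_{m,y}\widetilde p)$. With Lemma~\ref{l2}(b), we get
\[
(1-t)\big(\C_G(t)-\C_F(t)\big)=\int_y^\infty(U-V)=\frac{\sigma_rh\,\omega_m(y)}{p_{m,y}(0)\,\widetilde p(0)}+o(\omega_m(y)).
\]
For large $n$, it follows that $|\C_G(t)-\C_F(t)|\ge b\,\delta_n$, where $b>0$ depends on $K$.

\emph{Closeness.} The same representation gives $|f_F-f_G|(x)\le Ce^{-x}\omega_m(y)$ for $x>y$. Since $\nu_1\to\alpha-1<1$,
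\[
\int_y^\infty\big(\sqrt{f_F}-\sqrt{f_G}\big)^2\le\int_y^\infty\frac{(f_F-f_G)^2}{f_G}\le C\,\frac{\omega_m(y)^2}{e^yV(y)}\le\frac{Ce^{-K}}n ,
\]
with $C$ independent of $K$. The last step uses the definition of $y_n$ and $2\alpha_m-\alpha>1$. So the total variation distance between the laws of the two samples is at most $Ce^{-K/2}$. Under $F$, the interval $J_n$ then contains both $\C_F(t)$ and $\C_G(t)$ with probability at least $1-2\eta-Ce^{-K/2}$. It remains to take $K$ large.

\medskip
\emph{Part (b).} Here the matrix $[V^{(i+l)}(y)]_{0\le i,l<r}$ is positive definite for every $y\ge y_0$. Let $G=(1-h)F+hP_\gamma$ with $0<h<1$, where $P_\gamma$ is the Pareto law of index $1+\gamma$ on $[\Q(t_0),\infty)$.

The $t_0$-quantile of $G$ is at least $\Q(t_0)$. On $[y_0,\infty)$, the function $V$ is replaced by $(1-h)V$ plus a positive multiple of $e^{-\gamma y}$. This adds a positive semidefinite matrix to the Hankel matrix. Hence all the determinants remain positive, and $G\in\Sr$ by (\ref{syl}) and Lemma~\ref{l1}.

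For fixed $h$, we have $\C_G(t)\to\infty$ as $\gamma\downarrow0$, while the laws of the two samples are within total variation distance $2nh$. Therefore $\Pp_F(\sup J_n\ge M)\ge1-\eta-2nh$ for all $M$ and $h$. Let $h\to0$ and then $M\to\infty$. \qed

\end{document}
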